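\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\title{Exponential periods from priority tie-breaking in\\ self-interest cumulative subtraction games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-sum cumulative subtraction games on a finite set $S$ are eventually periodic with period $2\max S$ (Cohensius et al.\ 2019). Bhagat, Kulkarni, Larsson and Murali asked whether the same holds for the discrepancies between tie-breaking conventions in two-player self-interest play. It does for friendly, antagonistic and greedy players. We show that it fails for priority rules, which resolve indifference by a fixed order on the actions. For almost every order on the positive integers, used by both players, there are subtraction sets with a bounded number of actions for which the period and the preperiod are $2^{\Omega(\max S)}$. An explicit such order is ``even before odd, then small before large''. We prove a matching upper bound $2^{O(\max S)}$ for all priority rules. For the explicit order, deciding whether a player's equilibrium utility reaches a given number is PSPACE-complete, with $S$ written in unary and the heap size in binary. The lower bounds come from simulating Boolean networks by tie-breaking on a single heap.
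\end{abstract}

\section{Introduction}

Alice and Bob share a heap of $h$ pebbles and a finite set $S$ of positive integers. They take turns, and a turn consists of pocketing $s$ pebbles, for some $s\in S$. Play stops when fewer than $\min S$ pebbles remain. Each player cares only about the number of pebbles in their own pocket. This is the \emph{self-interest cumulative subtraction game} of Larsson, Meir and Zick \cite{LMZ}.

Some pebbles may be left over, so the game is not constant-sum. Two actions can then be equally good for the current player and differ for the opponent. Backward induction singles out a Pure Subgame Perfect Equilibrium (PSPE) only once such ties are resolved. Bhagat, Kulkarni, Larsson and Murali \cite{BKLM} study \emph{deterministic} tie-breaking, in which each player publicly commits to one rule and applies it at all positions, regardless of history. Their main examples are the \emph{friendly} rule, which maximizes the opponent's utility among the optimal actions, and the \emph{antagonistic} rule, which minimizes it. They also consider the \emph{greedy} and \emph{sacrifice} rules, which select the largest and the smallest optimal action.

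In zero-sum play, large heaps are simple: the value is eventually periodic with period $2\max S$ \cite{CLMW}. Problems~2 and~3 of \cite{BKLM} ask whether the discrepancies in self-interest play have this period too, and how long the preperiod can be. Behind both lies the following question.

\begin{question}\label{q}
How complicated can the effect of a deterministic tie-breaking rule be, as the heap grows?
\end{question}

\subsection{Priority rules}

A \emph{priority rule} is a linear order on the positive integers. A player who follows it selects the first optimal action in that order. For example, from a heap of size $14$ with $S=\{3,5\}$, both actions give Alice $8$ pebbles \cite[Table~1]{BKLM}. Bob gets $6$ if her order has $3$ before $5$, and otherwise he gets $5$.

Priority rules are deterministic in the sense of \cite{BKLM}, and they include the greedy and sacrifice rules. Another one is the \emph{parity rule}:
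\begin{quote}
Select the smallest even optimal action. If there is none, select the smallest optimal action.
\end{quote}
A statement holds for \emph{almost every} priority rule if it holds with probability one when the positive integers are ordered by independent uniform scores in $[0,1]$. The order is drawn once, before $S$ is chosen, and play itself involves no chance.

We answer Question~\ref{q} for priority rules. The longest possible period and preperiod are $2^{\Theta(\max S)}$, and this growth is attained by almost every rule, with a bounded number of actions (Theorem~\ref{thm:main}). It is also attained by the parity rule, for which deciding whether a utility reaches a given threshold is PSPACE-complete (Theorem~\ref{thm:pspace}). In these examples the two players have the same actions and the same rule. Tie-breaking is the only cause of the complexity, because on the same subtraction sets friendly, antagonistic and greedy players reach period $2\max S$ after a polynomial preperiod.

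\subsection{Outline}

Section~\ref{sec:results} states the results. Section~\ref{sec:pot} proves the upper bounds. Section~\ref{sec:wait} realizes an auxiliary game inside cumulative subtraction, and Section~\ref{sec:net} uses it to simulate networks. Section~\ref{sec:proof} deduces the lower bounds. Open problems and related work are in Sections~\ref{sec:open} and~\ref{sec:related}.

\section{The centered outcome and the main results}\label{sec:results}

Throughout, $|S|\ge2$ and $m=\max S$. The opponent of a player $P$ is $\bar P$.

\begin{defi}[Outcome]
Fix a tie-breaking rule for each player. The outcome of a heap $h$, with $P$ to move, is $o_P(h)=(0,0)$ if $h<\min S$. Otherwise it is
\[
o_P(h)=\bigl(o^1_P(h),o^2_P(h)\bigr)=\bigl(s+o^2_{\bar P}(h-s),\ o^1_{\bar P}(h-s)\bigr),
\]
where the rule of $P$ selects $s$ among the \emph{optimal} actions, that is, those $s\le h$ in $S$ that maximize the first coordinate. We write $o(h)$ when Alice starts. The \emph{centered outcome} is $o(h)-(h/2,h/2)$. The \emph{discrepancy} between two pairs of rules is the difference of their outcomes.
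\end{defi}

The \emph{period} of an eventually periodic sequence $F$ is the least $\pi\ge1$ such that $F(h+\pi)=F(h)$ for all large $h$. Its \emph{preperiod} is the least $h_0$ such that this holds for all $h\ge h_0$. We call the friendly, antagonistic and greedy rules \emph{basic}.

\begin{theorem}[Main Theorem]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every $S$ and every pair of priority rules, the centered outcome is eventually periodic, with period and preperiod at most $2^{O(m)}$.
\item[(b)] There are absolute constants $c>0$ and $d$ such that the following holds for the parity rule and for almost every priority rule. For every sufficiently large $M$ there is a set $S$, with $|S|\le d$ and $\max S\le M$, such that, when both players use the rule, the centered outcome has period and preperiod at least $2^{cM}$. The same lower bounds hold for the discrepancy from any pair of basic rules.
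\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pspace}
Suppose that both players use the parity rule. Given $S$ in unary, and $h$ and $y$ in binary, it is PSPACE-complete to decide whether $o^2(h)\ge y$, and likewise whether $o^1(h)\ge y$. For every pair of basic rules, both questions can be decided in polynomial time.
\end{theorem}

The idea of the lower bounds is as follows. In our games one player has a small profit to collect, and she can collect it now or after some rounds of greedy play. Her own utility is the same either way. Several ways of collecting it may be optimal now, and they leave different amounts to her opponent. Her choice determines which actions are optimal for him one round earlier. Ties thus pass information from smaller heaps to larger ones, and we arrange for this information to drive a binary counter.

\section{The pot and the upper bounds}\label{sec:pot}

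Write $h=km+p$ with $0\le p<m$. We call $p$ the \emph{pot}. Its \emph{owner} is the player to move if $k$ is even, and the other player if $k$ is odd. Define the \emph{bonuses} $\beta=(\beta^1,\beta^2)$ of the position by
\[
o_P(h)=\bigl(\lceil k/2\rceil m+\beta^1,\ \lfloor k/2\rfloor m+\beta^2\bigr).
\]
There are two kinds of actions.
\begin{itemize}
\item An action $s>p$ is a \emph{deposit}. It lowers $k$ by one, adds $m-s$ to the pot, and keeps the owner. The mover's bonus is her bonus in the new position minus $m-s$. The greedy action $m$ deposits zero.
\item An action $s\le p$ is a \emph{withdrawal}. It keeps $k$, removes $s$ from the pot, and changes the owner. If the mover was the owner, her bonus is her bonus in the new position plus $s$.
\end{itemize}
A deposit, or a withdrawal by the owner, leaves the opponent's bonus unchanged. The next two lemmas hold for all tie-breaking rules.

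\begin{lemma}[Sharing the Pot]\label{lem:pot}
We have $\beta^1,\beta^2\ge0$ and $\beta^1+\beta^2\le p$. A withdrawal is never optimal for the non-owner.
\end{lemma}

\begin{proof}
The action $m$ is available during the first $k$ turns, however they are played. A PSPE utility is at least what the player can guarantee, so both bonuses are nonnegative. The utilities add up to at most $h$, so $\beta^1+\beta^2\le p$. If $k$ is odd, a withdrawal $s$ gives the mover at most $s+\lfloor k/2\rfloor m+(p-s)<\lceil k/2\rceil m$.
\end{proof}

Let $\delta$ be the difference between the two largest actions. Every nonzero deposit is at least $\delta$. Call $S$ \emph{dense} if consecutive elements of $S\cup\{0\}$ differ by at most $\delta$.

\begin{lemma}[Greedy Replies]\label{lem:greedy}
Let $k$ be even, and suppose that $k\ge2m$ or that $S$ is dense. Then $\beta^1>p-\delta$ and $\beta^2<\delta$ at every heap $km+p$. Moreover, $m$ is the only optimal action at every heap $(k+1)m+p$.
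\end{lemma}

\begin{proof}
If $S$ is dense, the owner's bonus is at least the largest element of $S\cup\{0\}$ not exceeding $p$, and this is greater than $p-\delta$.

For general $S$, we show by downward induction on $p$ that $\beta^1>p-\delta$ for all even $k\ge2(m-p)$. If $p\ge m-\delta$, the owner can withdraw $m-\delta>p-\delta$. Otherwise she can deposit $\delta$. By Lemma~\ref{lem:pot} the reply is a deposit, so she next moves from $(k-2)m+p'$ with $p'\ge p+\delta$. By induction her bonus exceeds $(p'-\delta)-\delta\ge p-\delta$.

In both cases $\beta^2<\delta$ follows from Lemma~\ref{lem:pot}. Hence a nonzero deposit from $(k+1)m+p$ gives the mover a negative bonus, and it is not optimal.
\end{proof}

A \emph{state} $X=(P,p)$ consists of an owner and a pot, so there are $2m$ states. Let $\beta(t,X)$ be the bonuses at the heap $2tm+p$ with $P$ to move. We call $t$ the \emph{time}. For $t>m$, Lemma~\ref{lem:greedy} shows that the action $s$ yields
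\begin{equation}\label{eq:rec}
\begin{array}{lll}
\bigl(s+\beta^2(t,Y),\ \beta^1(t,Y)\bigr), & Y=(\bar P,p-s), & \text{if } s\le p,\\[3pt]
\beta(t-1,Y)-(m-s,0), & Y=(P,p+m-s), & \text{if } s>p.
\end{array}
\end{equation}
For basic rules and priority rules, $\beta(t,\cdot)$ is therefore a fixed function of $\beta(t-1,\cdot)$, computed in order of increasing pot. The greedy action yields $\beta(t-1,X)$. In particular, $\beta^1(t,X)$ is nondecreasing for $t\ge m$.

\begin{proposition}\label{prop:basic}
For every pair of basic rules, $o(h+2m)=o(h)+(m,m)$ for all $h\ge6m^4$.
\end{proposition}

\begin{proof}
Suppose that $t>m$ and $\beta(t,X)\ne\beta(t-1,X)$. Then $(\beta^1,\beta^2)$ has increased lexicographically if the owner is friendly or greedy, and $(\beta^1,-\beta^2)$ has if she is antagonistic. This happens fewer than $m^2$ times for each state. So there is a time $t$ with $m<t\le m+2m^3\le3m^3$ at which nothing changes, and then nothing changes again. This proves the claim for even $k$. For odd $k$ the first action is greedy.
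\end{proof}

For a priority rule, $\beta^2$ need not be monotone. Counting all possible vectors $\beta(t,\cdot)$ gives the bound $2^{O(m\log m)}$. To remove the logarithm, we show that $8m$ bits determine the play.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $Z=2^{8m}$. After time $m$, the numbers $\beta^1(t,X)$ change fewer than $2m^2$ times in total. So they are all constant on some interval $[t_0,t_1]$ with $m<t_0\le2^{O(m)}$ and $t_1=t_0+3Z+m$. Denote them there by $\beta^1(X)$.

For $t_0<t\le t_1$, the set of optimal deposits at $X$ does not depend on $t$, and it contains the greedy action. Let $\sigma(X)$ be the state reached by the first of these deposits in the owner's order. Either $\sigma(X)=X$, or the pot grows by at least $\delta$. Thus every orbit of $\sigma$ ends in a fixed point and has at most $2m/\delta$ elements.

Suppose that an optimal withdrawal leads from the pot $p$ to the pot $q$. Lemma~\ref{lem:greedy} gives $p-\delta<\beta^1<p-q+\delta$, so $q<2\delta$. For each of the at most $4\delta$ states $Y$ with pot below $2\delta$, let $\mu(Y)$ be the maximum of $\beta^2(t,Y)$ on $[t_0,t_1]$. Every withdrawal $s$ from $X$ to $Y$ satisfies $s+\mu(Y)\le\beta^1(X)$. It is optimal at time $t$ exactly when equality holds and $\beta^2(t,Y)=\mu(Y)$.

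For each such $Y$, and each $X$ in its orbit (including $Y$), let the bit $\xi(t,Y,X)$ record whether $\beta^2(t,X)=\mu(Y)$. There are at most $8m$ bits. The action selected at a state $X$ at time $t$ is determined by the bits $\xi(t,Y,Y)$ of states $Y$ with smaller pots. If it is a withdrawal to $Y'$, then $\beta^2(t,X)$ is the constant $\beta^1(Y')$. Otherwise $\beta^2(t,X)=\beta^2(t-1,\sigma(X))$. By induction on the pot, the bits at time $t$ are a fixed function of those at time $t-1$. Hence the selected actions repeat with some period $\pi\le Z$ on $[t_0+Z,t_1]$.

At a fixed point $X$ of $\sigma$, the value $\beta^2(t,X)$ is reset at each withdrawal and is copied in between. So $\beta^2(t+\pi,X)=\beta^2(t,X)$ for $t_0+2Z\le t\le t_1-\pi$. At a state that is $j$ steps from its fixed point, the same equality holds from time $t_0+2Z+j$ on, by induction on $j$. Therefore $\beta(t+\pi,\cdot)=\beta(t,\cdot)$ at $t=t_0+2Z+m$, and by \eqref{eq:rec} at all later times. Heaps with odd $k$ again start with a greedy action. The centered outcome thus repeats with period $2m\pi$ from the heap $2mt_1$ on.
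\end{proof}

\section{A waiting game}\label{sec:wait}

A deposit followed by a withdrawal can change the pot in either direction. We now construct subtraction sets in which prescribed pairs of this kind are the only useful way to play.

Let $T$ be a finite set of nonzero integers, called \emph{moves}. Assume that it has a positive element $\iota$ with $\iota\le|\tau|$ for all $\tau\in T$. Let $u\ge3\max_{\tau\in T}|\tau|$ be an integer.

\begin{defi}[Waiting Game]\label{def:wait}
For $0\le p<u$, put $w(0,p)=(0,0)$. For $t\ge1$, the pair $w(t,p)=(w^1(t,p),w^2(t,p))$ is chosen among the following options:
\begin{itemize}
\item \emph{waiting}, which yields $w(t-1,p)$;
\item a move $\tau\in T$ with $0\le p-\tau<u$, which yields $\bigl(\tau+w^2(t-1,p-\tau),\ w^1(t-1,p-\tau)\bigr)$.
\end{itemize}
The \emph{value} of an option is its first coordinate, and an option of maximum value is chosen. Ties are resolved in the following order: even moves in increasing order, then waiting, then odd moves in increasing order.
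\end{defi}

Thus an optimal even move is played at once, while an odd move is put off for as long as this costs nothing. Put
\[
S(T,u)=\{u,\ 4u,\ 10u\}\cup\{6u+\tau:\tau\in T\},\qquad m=10u.
\]
A priority rule is \emph{suitable} for this set if it orders the actions other than $u$ as follows: first $4u$, then the even actions $6u+\tau$ in increasing order, then $10u$, and then the odd actions $6u+\tau$ in increasing order. The parity rule is always suitable.

\begin{lemma}[Realization]\label{lem:real}
Suppose that both players use a rule that is suitable for $S(T,u)$. Then, for all $t\ge0$ and $0\le p<u$,
\[
o(2tm+p)=(tm,tm)+w(t,p).
\]
In particular, $w^1,w^2\ge0$ and $w^1+w^2\le p$.
\end{lemma}

\begin{proof}
Here $\delta\ge11u/3$, and all other gaps of $S(T,u)\cup\{0\}$ are at most $3u$. So the set is dense, and the non-owner always plays $m$. Write $\beta(t,p)$ for the bonuses at $2tm+p$.

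Let $p<u$. A \emph{plan} is a sequence of actions of the owner, up to her first withdrawal or the end of the game. Her bonus is the maximum value of a plan. A plan without a withdrawal must end with a pot below $u$, so it is entirely greedy and has value $0$. A plan whose withdrawal leaves the pot $q$ at time $t'$ has value $p-q+\beta^2(t',q)$.

If $q\ge u$, then the new owner can withdraw $u$. So $\beta^2(t',q)\le q-u$, and the value is negative. If $q<u$, then the numbers $m-s$, over the non-greedy actions $s$ of the plan, add up to $m+q-p$, which lies strictly between $9u$ and $11u$. Each of them is $9u$, or $6u$, or of the form $4u-\tau\in[11u/3,13u/3]$. The only possible sum is $6u+(4u-\tau)$. The non-greedy actions are then $4u$ and $6u+\tau$, and $q=p-\tau$. Call such a plan \emph{regular}. We have shown that all other plans with a withdrawal have negative value.

We prove $\beta(t,p)=w(t,p)$ by induction on $t$. For $t=0$ the position is terminal. Let $t\ge1$. A regular plan has value $\tau+w^2(t',p-\tau)$ for some $t'<t$.

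Suppose that $p<\iota$. Then every available $\tau$ is negative, and $q=p-\tau\ge\iota$. We have $w^2(0,q)=0$. For $1\le t'<t$ we have $w^1(t',q)\ge\iota$, and so $w^2(t',q)\le q-\iota$. All regular plans, and all moves of the waiting game, have negative value. Hence $\beta(t,p)=(0,0)=w(t,p)$.

Suppose that $p\ge\iota$. The plan $4u,\ 6u+\iota$ has positive value, so every optimal plan is regular. A regular plan can be reordered to start with $4u$ and end with $6u+\tau$, without changing its value. Thus $4u$ is optimal and $u$ is not. The owner selects $4u$, and
\[
\beta(t,p)=\beta(t-1,p+6u)-(6u,0).
\]
At her next turn, an optimal action is either $m$ or some $6u+\tau$ with $0\le p-\tau<u$. After subtracting $(6u,0)$, the action $6u+\tau$ yields the same pair as the move $\tau$ in Definition~\ref{def:wait}. If $t\ge2$, the action $m$ yields $w(t-1,p)$, by the displayed identity at time $t-1$. If $t=1$, then $m$ is unavailable, and waiting is not optimal in the waiting game. The two orders for ties agree, so $\beta(t,p)=w(t,p)$.
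\end{proof}

\section{Networks on a single heap}\label{sec:net}

We use a layered form of the networks of McCulloch and Pitts \cite{MP}. A \emph{network} is a finite nonempty set of \emph{neurons}, some of which are \emph{spontaneous}, together with directed \emph{synapses}. There is at most one synapse for each ordered pair of neurons, and loops are allowed. Each synapse has an integer \emph{gap} $\kappa\ge0$. A synapse from $v'$ to $v$ makes $v'$ an \emph{exciter} of $v$ if $\kappa=0$, and an \emph{inhibitor} of $v$ if $\kappa>0$.

We run $n$ copies of the network, called \emph{layers}. Let $x_v^i(t)\in\{0,1\}$ indicate whether $v$ \emph{fires} in layer $i$ at time $t$. Put $x_v^i(t)=0$ if $t=0$ or $i\le0$. For $1\le i\le n$, put $x_v^i(t+1)=1$ exactly when both of the following hold:
\begin{itemize}
\item $x_{v'}^{i-\kappa}(t)=0$ for every inhibitor $v'$ of $v$, where $\kappa$ is the gap of its synapse;
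\item $v$ is spontaneous, or $x_{v'}^i(t)=1$ for some exciter $v'$ of $v$.
\end{itemize}

\begin{theorem}[Simulation]\label{thm:sim}
Given a network and an integer $n\ge1$ that is at least as large as every gap, one can construct a set $T$ as in Section~\ref{sec:wait} and an integer $L\ge n$, with the following properties.
\begin{enumerate}
\item Both $|T|$ and $L/n$ are bounded by a polynomial in the number of neurons, independently of $n$. All moves satisfy $|\tau|\le13L$.
\item For every layer $i$ and every neuron $v$ without inhibitors, there are integers $r,a,b$, with $0\le r<40L$, as follows. If $u\ge40L$ and both players use a rule that is suitable for $S(T,u)$, then for all $t\ge1$,
\begin{equation}\label{eq:sim}
o\bigl(6m(t+1)+r\bigr)=\bigl(3m(t+1)+a,\ \ 3m(t+1)+b+2n\,x_v^i(t)\bigr).
\end{equation}
\end{enumerate}
All these data can be computed in time polynomial in $n$ and the number of neurons.
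\end{theorem}

The layer will be encoded by the number of pebbles that neither player collects when the neuron fires. The same moves then serve all layers, which keeps $|T|$ bounded and $L$ linear in $n$.

\subsection{Cells and wires}

Form a directed graph $H$, with a gap $\kappa(e)$ on each arc $e$, as follows.
\begin{itemize}
\item Each neuron $v$ gives two vertices and an arc $v^-\to v^+$ of gap $0$.
\item Each synapse from $v'$ to $v$ gives a new vertex $z$, its \emph{midpoint}, and two arcs $v^+\to z\to v'^-$. The first has the gap of the synapse, and the second has gap $0$.
\item From each vertex constructed so far, add a \emph{pendant} arc to a new leaf. Its gap is $0$ if the vertex is $v^+$ for a spontaneous neuron $v$, and $n$ otherwise.
\end{itemize}
Arcs that are not pendant are \emph{inner}. The underlying undirected graph is simple and has no $4$-cycle. Indeed, a cycle is either the triangle that comes from a loop, or it has length at least $6$.

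Number the vertices $1,\dots,J$, with the leaves first and the midpoints of inhibitory synapses last. Give vertex $j$ the label $\lambda_j=j+Bj^2+B^2j^3$, where $B=3J^2+1$. A sum of three labels determines the first three power sums of the vertex numbers. By Newton's identities, it determines the three vertices as a multiset. The same follows for sums of two labels. Let $\lambda(e)$ be the sum of the labels at the two ends of $e$. Distinct arcs have distinct sums.

Put
\[
\omega=4n,\qquad \iota=20n+1,\qquad Q=40n,\qquad \Lambda=Q\lambda_J,\qquad L=1000\Lambda,\qquad E=14L+1.
\]
For an arc $e$ from $\alpha$ to $\gamma$, and an integer $i$, define
\[
a(e)=E+Q\lambda_\alpha-2\kappa(e),\qquad b(e)=E+Q\lambda_\gamma,\qquad r(e,i)=a(e)+b(e)+2(n-i).
\]
Both $a(e)$ and $b(e)$ are odd and lie in $[E,E+\Lambda]$. The \emph{cells} of $e$ are the pots $r(e,i)$, where $1\le i\le n$ if $e$ is inner, and $1\le i+\kappa(e)\le n$ if $e$ is pendant. They are even, and they lie in
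\begin{equation}\label{eq:cells}
2E+Q\lambda(e)+[-2n,2n)\ \subset\ [2E,2E+3\Lambda].
\end{equation}

A \emph{link} is a pair $(e,f)$ of consecutive arcs $\alpha\to z\to\gamma$. Its \emph{wire} is the even number
\[
a(e)-b(f)=Q(\lambda_\alpha-\lambda_\gamma)-2\kappa(e),
\]
whose absolute value is at least $38n$. For every link,
\begin{equation}\label{eq:link}
a(f)=b(e)-2\kappa(f),\qquad r(e,i)-\bigl(a(e)-b(f)\bigr)=r\bigl(f,i-\kappa(f)\bigr).
\end{equation}
The \emph{small moves} are the wires, the number $\iota$, and the numbers $\tau+\iota$ for positive wires $\tau$. All have absolute value at most $\Lambda$. A small move from a cell of $e$ is \emph{intended} if it is the wire of a link $(e,f)$ and it reaches a cell of $f$.

\begin{lemma}[Traps]\label{lem:traps}
The pots reached from cells by unintended small moves can be covered by intervals $[q,q+\omega)$ that contain no cell, where $q$ is even and $2E-2\Lambda\le q\le2E+4\Lambda$. One interval suffices for each pair of an arc and a small move.
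\end{lemma}

\begin{proof}
Fix an arc $e$ and a small move $\tau$. The pots reached from the cells of $e$ lie in $[2E-\Lambda,2E+4\Lambda]$, and they differ by at most $2n-2$. If they are all at distance more than $\omega$ from every cell, take $q$ to be the least of them, rounded down to an even number.

This applies if $\tau$ is not a wire. In that case the pots lie in $2E+Q\mathbb Z+[-22n-1,-16n)$, and we compare with \eqref{eq:cells}.

Let $\tau$ be the wire of $\alpha\to z\to\gamma$. The pots now lie in
\[
2E+Q\bigl(\lambda(e)-\lambda_\alpha+\lambda_\gamma\bigr)+[-2n,4n).
\]
So the same choice applies, unless $\lambda(e)+\lambda_\gamma=\lambda(f)+\lambda_\alpha$ for some arc $f$. As $\alpha\ne\gamma$, this equality means that $e$ has ends $\alpha,z'$ and $f$ has ends $z',\gamma$, for some vertex $z'$. There is no $4$-cycle, so $z'=z$, and $(e,f)$ is the given link. By \eqref{eq:link}, the move from $r(e,i)$ is then intended, except when $f$ is inner and $1-n\le i-\kappa(f)\le0$. For these exceptions take $q=r(f,0)$. This interval lies above the cells of $f$, and by \eqref{eq:cells} it meets no other cell.
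\end{proof}

Fix such intervals, and call them \emph{traps}.

\subsection{The large moves}

Put $K=13L-\iota$ and $b_*=E-6\Lambda$. Let $\mathcal B$ consist of $b_*$ and the numbers $b(g)$ for pendant arcs $g$. Its elements are odd, and they differ by at least $Q$. The set $T$ consists of the small moves and the following \emph{large moves}.
\begin{center}
\begin{tabular}{|c|l|}
\hline
near & moves\\
\hline
$3L$ & $3L$ and $3L+\iota+\omega$\\
$5L$ & $5L-\iota$\\
$9L$ & $a(g)-5L$ for each pendant arc $g$, and $q-b_*-5L$ for each trap $[q,q+\omega)$\\
$11L$ & $b-3L$ for each $b\in\mathcal B$\\
$13L$ & $K$\\
\hline
\end{tabular}
\end{center}
Each large move is within $11\Lambda$ of the stated multiple of $L$. Below, ``near'' means within $L/10=100\Lambda$. The only even moves are the wires and $3L$. The move $\iota$ has the least absolute value, and every other positive move exceeds $\iota+\omega$. Property~1 of Theorem~\ref{thm:sim} and the bound on the running time follow from the construction.

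Fix $u\ge40L$, and consider the waiting game. Let $G(p)$ be the largest element of $T\cup\{0\}$ not exceeding $p$. We first show that, at most pots well below the cells, the mover collects $G(p)$ and leaves no time for a reply.

\begin{lemma}[Windows]\label{lem:windows}
Let $t\ge1$ and $0\le p\le25.5L$. Then $w(t,p)=(G(p),0)$, except in the following cases.
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
window containing $p$ & time & $w(t,p)$\\
\hline
$W_1=3L+\iota+[0,\omega)$ & $t\ge2$ & $(3L,\iota)$\\
$W_2=8L+[0,\omega)$ & $t\ge3$ & $(5L,3L)$\\
$W_3=16L+[0,\omega)$ & $t\ge3$ & $(13L,3L)$\\
$W_4(b)=b+5L+[0,\omega)$, for $b\in\mathcal B$ & $t\ge4$ & $(b,5L)$\\
$W_5=K+8L+[0,\omega)$ & $t\ge4$ & $(K+3L,5L)$\\
\hline
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
The windows are disjoint, and they lie near $3L,8L,16L,19L$ and $21L$. Call a window \emph{open} at the times listed. We use induction on $t$. The case $t=1$ is immediate, so let $t\ge2$. Waiting has value at least $G(p)$.

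A move $\tau$ to a pot above $25.5L$ is a negative wire, and the opponent then gets at least $K$. Its value is at most $\tau+(p-\tau-K)<K=G(p)$. Every other move $\tau$ has value $\tau$, unless it enters a window that is open at time $t-1$. We determine when a move into an open window has value at least $G(p)$.

A negative move into $W_1$ has value $\tau+\iota<0$. A positive small move into $W_1$ has value less than $3L\le G(p)$. A move into $W_3$, $W_4(b)$ or $W_5$ starts from a pot with $G(p)=K$. Since $p\le25.5L$, its value is at most a number near $9L+3L$ or $5L+5L$, and so it is less than $K$. The remaining cases are as follows, with entries rounded to multiples of $L$.
\begin{center}
\begin{tabular}{|l|ccccc|cccccc|}
\hline
 & \multicolumn{5}{c|}{into $W_1$} & \multicolumn{6}{c|}{into $W_2$}\\
\hline
move & 3&\textbf5&9&11&\textbf{13} & 0&3&5&9&\textbf{11}&\textbf{13}\\
pot $p$ & 6&8&12&14&16 & 8&11&13&17&19&21\\
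value & 3&5&9&11&13 & 3&6&8&12&14&16\\
lower bound for $G(p)$ & 5&5&11&13&13 & 5&9&11&13&13&13\\
\hline
\end{tabular}
\end{center}
Only the four bold cases can reach $G(p)$. The moves $5L-\iota$ and $K$ enter $W_1$ exactly from $W_2$ and $W_3$, and they have value $G(p)+\iota$. The moves $b-3L$ and $K$ enter $W_2$ exactly from $W_4(b)$ and $W_5$, and they have value greater than $K=G(p)$. Each yields the stated pair. It is the unique best option at the first stated time, and afterwards waiting yields the same pair.

In all other cases the best options are waiting and, if $G(p)>0$, the move $G(p)$. If $G(p)$ is zero or odd, waiting is selected. If $G(p)$ is even and positive, the move is selected, and the opponent gets $G(p-G(p))$. When $G(p)$ is a wire, $G(p)+\iota$ is also a move, so $p-G(p)<\iota$ and the opponent gets $0$. When $G(p)=3L$, we have $p-3L<\iota+\omega$. The opponent then gets $\iota$ if $p\in W_1$, and $0$ otherwise.
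\end{proof}

\subsection{Play at the cells}

A cell $p$ of an arc $e$ is \emph{on} at time $t$ if $w(t,p)=(a(e),b(e))$, and \emph{off} otherwise.

\begin{lemma}[Cells]\label{lem:cells}
Cells of pendant arcs are on exactly at the times $t\ge5$. Cells of inner arcs are off at all times $t\le5$.

Let $r(e,i)$ be a cell of an inner arc, and let $t\ge6$. Among the links $(e,f)$ for which $r(f,i-\kappa(f))$ is a cell that is on at time $t-1$, take the one in which the head of $f$ has the largest label. Then
\[
w\bigl(t,r(e,i)\bigr)=\bigl(a(e),\ b(e)-2\kappa(f)\bigr).
\]
\end{lemma}

\begin{proof}
From a pot within $8\Lambda$ of $2E$, the large moves lead to pots near $25L,23L,19L,17L$ and $15L$. By Lemma~\ref{lem:windows}, each has value at most $K$, unless it enters an open window $W_4(b)$. This requires $t\ge5$. A small move changes the pot by at most $\Lambda$, and $K$ is odd. So induction on $t$ gives
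\begin{equation}\label{eq:early}
w(t,p)=(K,0)\qquad\text{for } 1\le t\le4 \text{ and } |p-2E|\le(8-t)\Lambda.
\end{equation}
This covers all cells, and all pots that are one small move from a cell.

\emph{Large moves from a cell $p=r(e,i)$.} The move $q-b_*-5L$ does not enter $W_4(b_*)$, because $p$ is not in the trap $[q,q+\omega)$. It enters no other $W_4(b)$, because $p-q+b_*\le E-\Lambda$. The move $a(g)-5L$ does not enter $W_4(b_*)$, because $p-a(g)\ge E-\Lambda>b_*+\omega$.

Suppose that $a(g)-5L$ enters $W_4(b(g'))$, where $g$ has tail $\alpha$ and $g'$ has head $\gamma$. By \eqref{eq:cells},
\[
p-a(g)-b(g')\in Q\bigl(\lambda(e)-\lambda_\alpha-\lambda_\gamma\bigr)+[-2n,4n).
\]
The left side lies in $[0,\omega)$, so $e$ has ends $\alpha$ and $\gamma$. Since $\gamma$ is a leaf, $e=g'$. Only one pendant arc leaves $\alpha$, so $e=g$. Conversely, from a cell of a pendant arc $g$, the move $a(g)-5L$ does enter $W_4(b(g))$, because $0\le2(n-i)<\omega$. For $t\ge5$ it yields $(a(g),b(g))$. All other large moves from cells have value at most $K<E$.

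\emph{Unintended small moves.} Let $p'$ lie in a trap $[q,q+\omega)$, and let $t'\ge5$. The move $q-b_*-5L$ leads from $p'$ into $W_4(b_*)$. Therefore $w^1(t',p')\ge q-b_*$, and $w^2(t',p')<b_*+\omega$. Together with \eqref{eq:early}, this shows that an unintended small move from a cell always has value less than $\Lambda+b_*+\omega<E$.

\emph{Conclusion.} A cell of a pendant arc has no intended moves, so it is on exactly from time $5$. A cell of an inner arc has $w=(K,0)$ at the times $1,\dots,5$, by \eqref{eq:early}.

Now let $e$ be inner and $t\ge6$. By induction, at time $t-1$ every cell of an arc $f$ has $w^1\le a(f)$ and $w^2\le b(f)$, and it has $w^2=b(f)$ only if it is on. So waiting has value at most $a(e)$. An intended move along $(e,f)$ has value at most $(a(e)-b(f))+b(f)=a(e)$, with equality exactly when its target is on. The pendant arc at the head of $e$ supplies such a target. All other options have value less than $E\le a(e)$.

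Wires are even, so the smallest wire whose target is on is selected. This is the wire with the largest $b(f)$. By \eqref{eq:link}, the opponent gets $a(f)=b(e)-2\kappa(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
By Lemma~\ref{lem:cells}, a cell of an inner arc is on at time $t\ge6$ exactly when the selected arc $f$ has gap $0$.

Consider the two arcs $v^+\to z\to v'^-$ of a synapse. Each is followed by one inner arc, of gap $0$, and by one pendant arc, of gap $n$. The inner arc has priority. Hence, in each layer, the cell of $v^+\to z$ copies the cell of $v'^-\to v'^+$ with a delay of two steps.

The cell of $v^-\to v^+$ in layer $i$ first examines the inhibitory synapses into $v$, in the layers $i-\kappa\ge1$. If one of them is on, the cell turns off. Otherwise it examines the excitatory synapses in layer $i$, and turns on if one of them is on. Otherwise it uses its pendant arc, and turns on exactly when $v$ is spontaneous. This is the firing rule, with a delay of three steps.

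All inner cells are off at time $3$. By induction, the cell $r=r(e,i)$ of the arc $e=(v^-\to v^+)$ is on at time $3(t+1)$ exactly when $x_v^i(t)=1$. If $v$ has no inhibitors, the selected gap is $0$ or $n$. Thus, for $t\ge1$,
\[
w\bigl(3(t+1),r\bigr)=\bigl(a(e),\ b(e)-2n+2n\,x_v^i(t)\bigr).
\]
Lemma~\ref{lem:real} now gives \eqref{eq:sim}, with $a=a(e)$ and $b=b(e)-2n$.
\end{proof}

\section{A counter and proofs of the lower bounds}\label{sec:proof}

Consider the following network of ten neurons. Here $\epsilon,\eta\in\{0,1\}$, and $\mathcal A=\{P_1,P_2,N_{00},N_{01},N_{11}\}$.
\begin{center}
\begin{tabular}{|c|c|l|l|}
\hline
neuron & spontaneous & exciters & inhibitors\\
\hline
$O$ & yes & & \\
$P_1$ & yes & & $O$ (gap 1)\\
$P_2$ & no & $P_1$ & \\
$N_{\epsilon\eta}$ & no & $N_{0\epsilon}$, $N_{1\epsilon}$, and $P_2$ if $\epsilon=0$ & $D$ (gap 2) if $\epsilon\ne\eta$; \ $I$ (gap 1) if $\epsilon=\eta$\\
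$D$ & no & all of $\mathcal A$ & \\
$I$ & yes & & all of $\mathcal A$ (gap 1)\\
$U$ & no & $N_{10}$, $U$ & \\
\hline
\end{tabular}
\end{center}
Each even layer stores one bit, and $N_{\epsilon\eta}$ fires when this bit goes from $\epsilon$ to $\eta$.

\begin{lemma}[Counter]\label{lem:counter}
Let $j\ge1$. In layer $2j$, the neuron $N_{10}$ fires exactly at the times $k2^j+2j$ with $k\ge1$. In that layer, the firing sequence of $D$ has period $2^j$, and $U$ fires exactly at the times $t>2^j+2j$.
\end{lemma}

\begin{proof}
In each layer $i\ge2$, the neuron $P_1$ fires only at time $1$, and $P_2$ only at time $2$. Moreover, $x_I^{i-1}(t)=1-x_D^{i-2}(t)$ for all $t\ge1$. By induction on $t$, exactly one $N_{\epsilon\eta}$ fires in layer $i$ at each time $t\ge3$, and none fires earlier. The stored bit starts at $0$, and it changes at time $t\ge3$ exactly when $x_D^{i-2}(t-1)=0$. It also follows that
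\[
x_D^i(t)=1-x_{N_{10}}^i(t-1)\qquad(i\ge2,\ t\ge2).
\]
The bit of layer $2$ changes at every time $t\ge3$, so $N_{10}$ fires there at the times $4,6,8,\dots$. The bit of layer $2j+2$ changes two steps after each firing of $N_{10}$ in layer $2j$, and every second change is from $1$ to $0$. The first claim follows by induction on $j$, and it implies the other two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Theorem~\ref{thm:sim} to this network, with $n=2j$. There are absolute constants $d$ and $C$ such that, for all $u\in[40L,80L]$, the set $S(T,u)$ has at most $d$ elements and $m\le Cj$.

The parity rule is suitable for all these sets. A random priority rule is suitable for each of them with probability at least $1/d!$. Every action is an injective function of $u$, so each set meets at most $d^2$ sets of the family. We can therefore choose at least $40L/d^2\ge j/d^2$ pairwise disjoint sets. Their orders are independent. The probability that the rule is suitable for none of them is at most $(1-1/d!)^{j/d^2}$. By the Borel--Cantelli lemma, for almost every rule and all sufficiently large $j$, the rule is suitable for one of the sets.

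Fix such a set. Let $F(h)$ be the second coordinate of the centered outcome, or of the discrepancy from a pair of basic rules. It is eventually periodic, by part~(a) and Proposition~\ref{prop:basic}. Let $v$ be $D$ or $U$, neither of which has inhibitors. By \eqref{eq:sim} and Proposition~\ref{prop:basic}, there is an $r\ge0$ such that
\[
F\bigl(6m(t+1)+r\bigr)=\text{constant}+2n\,x_v^{2j}(t)\qquad\text{for all } t\ge m^3.
\]
Suppose that $F(h+\pi)=F(h)$ for all $h\ge h_0$. Then $x_v^{2j}(t+\pi)=x_v^{2j}(t)$ for all $t\ge\max(m^3,h_0)$. By Lemma~\ref{lem:counter}, the choice $v=D$ shows that $2^j$ divides $\pi$. The choice $v=U$ shows that $\max(m^3,h_0)>2^j$, so $h_0>2^j$ for large $j$. Take $j=\lfloor M/C\rfloor$.
\end{proof}

In these examples Bob's centered utility oscillates by $2n$ pebbles, which is at least a fixed positive fraction of $\max S$.

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
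For basic rules, Proposition~\ref{prop:basic} reduces the problem to heaps below $6m^4+2m$. For the parity rule, backward induction needs to store only a counter and the last $m$ outcomes, so the problem is in PSPACE. We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete \cite{SM}.

\emph{Signals.} A \emph{signal} is a sequence of bits $z(0),z(1),\dots$. We build new signals from earlier ones by pointwise Boolean operations and by \emph{registers}. The register $z=R(z_0,z_1)$ is defined by $z(0)=0$ and $z(t+1)=z_{z(t)}(t)$.

Given a formula $\mathsf Q_ky_k\cdots\mathsf Q_1y_1\,\varphi$, define
\[
c_0=1,\qquad y_i=R(c_{i-1},\neg c_{i-1}),\qquad c_i=c_{i-1}\wedge y_i.
\]
Then $y_1(t),\dots,y_k(t)$ are the $k$ lowest binary digits of $t$. Put $f_0=\varphi(y_1,\dots,y_k)$ and
\[
g_i=R(c_{i-1}\wedge f_{i-1},\ \neg c_{i-1}\vee f_{i-1}),\qquad
f_i=\begin{cases}g_i\wedge f_{i-1}&\text{if }\mathsf Q_i=\forall,\\ g_i\vee f_{i-1}&\text{if }\mathsf Q_i=\exists.\end{cases}
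\]
The register $g_i$ stores $f_{i-1}$ whenever $c_{i-1}=1$. So if $c_i(t)=1$, then $g_i(t)=f_{i-1}(t-2^{i-1})$. By induction, at such a time $f_i(t)$ is the value of $\mathsf Q_iy_i\cdots\mathsf Q_1y_1\,\varphi$, with the other variables read from $t$. The formula is true exactly when $f_k(2^k-1)=1$.

\emph{A network without layers.} For the moment, let inhibitors act within a single copy of the network. A neuron \emph{carries} $z$ with \emph{lag} $\ell$ if its state at time $t+\ell$ is $z(t)$ for all $t\ge0$. A chain of excitatory synapses increases the lag, so we can equalize lags. A spontaneous neuron carries the NOR of the signals of its inhibitors, with lag one greater. This gives all Boolean operations and the constant $1$. The neurons $O$ and $P_1$ above, followed by a chain, give a single firing at any prescribed time $\ell\ge1$.

For a register $z=R(z_0,z_1)$, take four new neurons $N_{\epsilon\eta}$, none of them spontaneous. Let $N_{\epsilon\eta}$ be inhibited by a neuron that carries the signal ``$z_\epsilon\ne\eta$'', with a common lag $\ell\ge1$. Let it be excited by $N_{0\epsilon}$ and $N_{1\epsilon}$ and, if $\epsilon=0$, by a single firing at time $\ell$. None of the four fires up to time $\ell$. By induction, $N_{\epsilon\eta}$ fires at time $t+\ell+1$ exactly when $z(t)=\epsilon$ and $z(t+1)=\eta$. So a neuron excited by $N_{10}$ and $N_{11}$ carries $z$.

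We obtain a network of polynomial size in which no cycle contains an inhibitory synapse. After one more delay, $f_k$ is carried by a neuron $v$ without inhibitors, with a known lag $\ell\ge1$.

\emph{Back to the heap.} Give every inhibitory synapse gap $1$, and let $n$ be one more than the number of synapses. Suppose that every walk ending at some neuron has fewer than $i$ inhibitory synapses. Then, by induction on time, that neuron behaves in layer $i$ as it does without layers. This applies to $v$ in layer $n$. Use Theorem~\ref{thm:sim} with $u=40L$ and $t=2^k-1+\ell$. For $h=6m(t+1)+r$, the formula is true exactly when
\[
o^2(h)\ge3m(t+1)+b+2n.
\]
Here $m$ is polynomial in the size of the formula, and $h$ has polynomially many digits. Finally, $o^1(h+m)=m+o^2(h)$ by Lemma~\ref{lem:greedy}, so the question for the first player is also hard.
\end{proof}

\section{Some open problems}\label{sec:open}

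A suitable rule ranks the greedy action in the middle of its order. The greedy rule ranks it first, and it has period dividing $2m$. The sacrifice rule ranks it last, and our lower bounds do not apply to it.

\begin{problem}
If both players use the sacrifice rule, are the period and the preperiod bounded by a polynomial in $\max S$?
\end{problem}

We have not tried to optimize the constants in Theorem~\ref{thm:main}. Our $d$ is large, and our $c$ is very small.

\begin{problem}
What is the least number of actions for which a priority rule can produce exponential periods?
\end{problem}

\section{Discussion and related work}\label{sec:related}

Stewart \cite{Stewart} conjectured the period $2\max S$ for zero-sum play, and Cohensius, Larsson, Meir and Wahlstedt \cite{CLMW} proved it. The greedy guarantee in Lemma~\ref{lem:pot} is the self-interest form of their bound on the outcome. The self-interest model comes from \cite{LMZ}. The closest work is \cite{BKLM}, which introduces deterministic tie-breaking for these games, compares friendly with antagonistic play for two actions, and poses the periodicity problems studied here. Their Problem~2 has a positive answer for friendly and antagonistic players, by the short argument of Proposition~\ref{prop:basic}. Theorem~\ref{thm:main} gives a negative answer for deterministic rules in general, and it answers their Problem~3 for priority rules, up to the constant in the exponent.

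The difference between the two kinds of rules appears in \eqref{eq:rec}. A friendly or antagonistic owner ranks the \emph{results} of her actions. She can always reproduce the result of the previous round, so she leaves it only for one that she ranks higher. A priority rule ranks the \emph{actions}. The result of an action changes with the heap, so she may leave a result and return to it infinitely often, at no cost to herself. That a choice under indifference can steer earlier decisions is also the theme of Tran{\ae}s \cite{Tranaes}, for general games of perfect information.

Long periods have mainly been sought in normal-play subtraction; see the survey \cite{LS}. Mikl\'os and Post \cite{MiP} obtain superpolynomial periods there by prescribing the initial outcomes. Our games have their usual terminal positions, but the construction relies on ties and says nothing about normal play.

Simulating Boolean computation by translation-invariant moves was done by Fink \cite{Fink} and by Larsson and W\"astlund \cite{LW}, and Gurvich and Vyalyi \cite{GV} derived hardness results from it. These works concern normal play on several heaps. Labels with distinct sums are a standard way of preventing unintended coincidences; ours form a $B_3$-set, as studied by Bose and Chowla \cite{BC}. The evaluation of a quantified formula by a counter, with information flowing in one direction only, is in the spirit of Chang, Ibarra and Vergis \cite{CIV}.

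\end{document}
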